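# Oracle complexity of approximate Lagrangian duality in convex set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linearly scalarized Lagrangian subproblems are needed to test a feasible point for ε-weak minimality under Kuroiwa's lower set relation, or to replace it by an ε-solution that is at least as good. We consider cone-convex problems with uniformly bounded compact values, $d\ge2$ criteria, a fixed number of constraints and a Slater point with fixed margin. Up to a factor $\log^2(1/\varepsilon)$, the worst-case answer has order $\varepsilon^{-2(d-1)/(d+2)}$. The upper bound comes from a deterministic method which also returns an approximate saddle point with a linear multiplier. The lower bound holds for randomized methods, even when the given value is a ball. When that value has a strong minimum, logarithmically many subproblems suffice.

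**Mathematics Subject Classification.** 49J53, 90C46, 90C60.

**Keywords.** Set optimization, approximate solutions, Lagrangian duality, saddle points, oracle complexity.

## 1. Introduction

Lagrangian duality replaces one constrained problem by a family of unconstrained ones. Its usefulness depends on whether a multiplier exists, and on how many of the unconstrained problems have to be solved. For scalar convex problems both matters are classical. In particular, cutting-plane methods need a number of subproblems that is logarithmic in the accuracy [17].

Let $F:X\rightrightarrows\mathbb R^d$ and $G:X\rightrightarrows\mathbb R^m$ be set-valued maps, with the image spaces ordered by cones $K$ and $C$. We study the problem

$$\text{(P)}\qquad \text{WMin }F(x)\quad\text{subject to }x\in M:=\{x\in X:G(x)\cap(-C)\ne\emptyset\}.$$

In the vector approach a decision is judged by one point of its image. Duality for this approach was developed by Corley [5], and for approximate solutions by Rong and Wu [19]. In the set approach of Kuroiwa [13], whole images are compared. Hernández and Rodríguez-Marín [11] obtained a multiplier rule for it with affine multipliers. Lalitha and Dhingra [14], motivated by the inexact output of algorithms, developed an approximate theory with linear multipliers. Their multiplier rule requires the value $F(x_0)$ under consideration to have a strong minimum, so that one point represents it. They asked whether this requirement can be relaxed.

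On the numerical side, Jahn [12] represented set problems by vector problems with infinitely many objectives, and finite approximations were constructed in [8, 9]. We know of no matching upper and lower complexity bounds for Lagrangian methods under the set approach.

The aim of this paper is to determine the cost of giving up the strong minimum in convex problems. Given $x_0\in M$, we consider two tasks: testing $x_0$ for approximate minimality, and finding an approximate solution at least as good as $x_0$. We count the linearly scalarized Lagrangian subproblems solved. Put

$$p:=\frac{2(d-1)}{d+2}.$$

Under the convexity, boundedness and Slater assumptions (A1)–(A3) below, with the cones and the Slater margin fixed, we prove the following.

* If $F(x_0)$ has a strong minimum, $O(\log(1/\varepsilon))$ subproblems suffice.
* For arbitrary $F(x_0)$, $O(\varepsilon^{-p}\log^2(1/\varepsilon))$ subproblems suffice, whatever the dimension of $X$.
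* If $F(x_0)$ is a ball, or more generally satisfies a local curvature condition, order $\varepsilon^{-p}$ subproblems are necessary in the worst case for either task, even with randomization.

The last two statements are the main results. Standard tools give the exponent $\min\{2,(d-1)/2\}$ (Rem. 3.5), which exceeds $p$ for every $d\ge3$.

The exponent $p$ is known from the approximation of zonoids by zonotopes [1, 15, 22]. Those results concern the existence of short sums of segments, whereas here arbitrary convex sets are revealed adaptively. In oracle complexity, the closest work we know is that of Bullins, Guzmán, Martínez-Rubio and Molina [3], who bound the error of convex minimization through sequential shattering dimensions. The rates obtained there are no faster than $1/N$ after $N$ calls, while our problem has faster rates for $d\le3$. We use a different method, which takes a centre of gravity in adaptively chosen coordinates and minimizes an entropy in the others.

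Section 2 fixes the model. Section 3 relates oracle answers to multipliers and treats the strong minimum. The upper and lower bounds are proved in Sections 4 and 5.

## 2. Preliminaries

Let $d\ge2$, $m\ge1$ and $k:=d-1$, so that $p=2k/(k+3)$. The cones $K\subset\mathbb R^d$ and $C\subset\mathbb R^m$ are closed, convex and pointed, with nonempty interiors and dual cones $K^+$, $C^+$. Fix $e\in\operatorname{int}K$, and write $\mathbb B$ for a closed Euclidean unit ball. We make the following assumptions throughout.

**(A1)** $X$ is a convex subset of a real vector space. The values of $F$ and $G$ are nonempty compact subsets of the unit balls.

**(A2)** For $x,x'\in X$ and $\alpha\in[0,1]$,
$$\alpha F(x)+(1-\alpha)F(x')\subseteq F(\alpha x+(1-\alpha)x')+K,$$
and likewise for $G$ and $C$.

**(A3)** There are $\hat x\in X$, $\hat z\in G(\hat x)$ and $r\in(0,1]$ with $\hat z+r\mathbb B\subseteq-C$.

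We write $A\le^lB$ if $B\subseteq A+K$, and $A<^lB$ if $B\subseteq A+\operatorname{int}K$. Let $\mathscr L_+$ be the set of linear maps $T:\mathbb R^m\to\mathbb R^d$ with $T(C)\subseteq K$. The Lagrangian is
$$L(x,T):=F(x)+T(G(x)).$$
For $\psi\in C^+$ put $T_\psi(z):=\psi(z)e$.

Choose an affine bijection $u\mapsto\varphi_u$ from $\mathbb R^k$ onto the linear functionals with $\varphi(e)=1$. Then $\Omega:=\{u:\varphi_u\in K^+\}$ is compact and convex, with nonempty interior. For a nonempty compact set $A$ define the convex function
$$h_A(u):=\max_{a\in A}\,(-\varphi_u(a)).$$
We have $h_{A+B}=h_A+h_B$ and $h_{A+te}=h_A-t$. Fix $R\ge1$ such that, whenever $A\subseteq\mathbb B$, the function $h_A$ is $R$-Lipschitz and $|h_A|\le R$ on $\Omega$. The letter $c$ denotes positive constants which may change from line to line and, until Section 5, depend only on $K$ and $e$.

**Lemma 2.1.** *Let $A,B$ be nonempty and compact. If $A\le^lB$ then $h_A\ge h_B$ on $\Omega$, and if $A<^lB$ then $h_A>h_B$ on $\Omega$. Both converses hold when $A+K$ is convex.*

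*Proof.* The direct implications follow from the definitions. A point outside the closed convex set $A+K$ is strictly separated from it by some $\varphi_u$ with $u\in\Omega$, which gives the first converse. If $h_A>h_B$ on $\Omega$, then $h_{A+te}\ge h_B$ there for some $t>0$, which gives the second. □

In particular, two compact sets cannot strictly dominate each other. The definitions of [14] therefore take the following form.

**Definition 2.2.** A point $\bar x\in M$ is an *ε-l-weak minimal solution* of (P) if no $x\in M$ satisfies $F(x)+\varepsilon e<^lF(\bar x)$. A pair $(\bar x,\bar T)\in X\times\mathscr L_+$ is an *ε-l-weak saddle point* if no $x\in X$ satisfies $L(x,\bar T)+\varepsilon e<^lL(\bar x,\bar T)$ and no $T\in\mathscr L_+$ satisfies $L(\bar x,\bar T)<^lL(\bar x,T)-\varepsilon e$.

Fix $x_0\in M$ and set
$$f_x:=h_{F(x)}-h_{F(x_0)},\qquad \Delta:=\sup_{x\in M}\min_\Omega f_x\ge0 .$$
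By (A2), each $F(x)+K$ is convex and $x\mapsto f_x(u)$ is concave for $u\in\Omega$. Thus $x_0$ is ε-l-weak minimal exactly when $\Delta\le\varepsilon$. Our two tasks are:

**(T1)** Distinguish the case $\Delta=0$ from the case $\Delta>\varepsilon$.

**(T2)** Find an ε-l-weak minimal solution $\bar x$ with $F(\bar x)\le^lF(x_0)$.

We write $\langle\mu,h\rangle:=\int h\,d\mu$.

**Definition 2.3.** A *Lagrangian oracle with tolerance $\eta\ge0$* receives $T\in\mathscr L_+$ and a finitely supported probability measure $\mu$ on $\Omega$. It returns a point $x\in X$ minimizing
$$\int\min_{y\in L(x,T)}\varphi_u(y)\,d\mu(u)=-\langle\mu,h_{L(x,T)}\rangle$$
to within $\eta$, together with $F(x)$ and $G(x)$.

This is the weighted-sum form of the unconstrained problem of [14]. If $X$ is a product and $F,G$ are Minkowski sums over its factors, the subproblem splits into one problem for each factor.

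A *method* knows $X,K,C,e,x_0,F(x_0),\hat x$ and $r$, and learns everything else about $F$ and $G$ from the oracle. It must work for every valid oracle. Only calls are counted.

We shall use Sion's minimax theorem [23] and the following facts. Here $H(\mu|\nu):=\sum\mu\log(\mu/\nu)$ for probability measures on a finite set.

**Lemma 2.4.**

(i) [10] *A convex subset of a convex body which misses its centroid has at most $2/3$ of its volume.*

(ii) [18] *Marginals of log-concave functions are log-concave.*

(iii) [6] *If $\nu$ has full support and $\mu^*$ minimizes $H(\cdot|\nu)$ on a closed convex set, then $H(\mu|\nu)\ge H(\mu^*|\nu)+H(\mu|\mu^*)$ on that set.*

(iv) (Jensen's inequality) *$H(\mu|\nu)\ge\langle\mu,g\rangle-\log\langle\nu,\exp g\rangle$ for every function $g$.*

(v) [20] *The standard Gaussian measure of a finite intersection of closed origin-symmetric convex sets is at least the product of their measures.*

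(vi) [21] *A subset of $\{\pm1\}^n$ with more than $\sum_{j\le s}\binom nj$ elements projects onto $\{\pm1\}^I$ for some $I$ with $|I|>s$.*

## 3. Lagrangian multiplier rule

In this section we reduce both tasks to the search for a primal–dual certificate.

**Definition 3.1.** An *ε-certificate* consists of $\bar x\in M$, $t\ge0$, a probability measure $\mu$ on $\Omega$ and $\psi\in C^+$ such that
$$F(\bar x)+te\le^lF(x_0),\qquad \langle\mu,f_x\rangle-\psi(z)\le t+\varepsilon\quad(x\in X,\ z\in G(x)).\tag{3.1}$$

**Theorem 3.2.** *Let $(\bar x,t,\mu,\psi)$ be an ε-certificate. Then*

(i) *$t\le\Delta\le t+\varepsilon$;*

(ii) *$\bar x$ is an ε-l-weak minimal solution, $(\bar x,T_\psi)$ is an ε-l-weak saddle point, and $-T_\psi(G(\bar x)\cap(-C))\subseteq[0,\varepsilon]e$;*

(iii) *statement* (ii) *also holds with $x_0$ and $t+\varepsilon$ in place of $\bar x$ and $\varepsilon$.*

*In particular, a certificate accomplishes* (T1) *and* (T2).

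*Proof.* Part (i) follows from (3.1), taking $z\in G(x)\cap(-C)$ for $x\in M$.

For $x\in M$ and $T\in\mathscr L_+$, the set $T(G(x))$ meets $-K$, so $h_{L(x,T)}\ge h_{F(x)}$ on $\Omega$. Since $f_{\bar x}\ge t$ on $\Omega$, (3.1) gives
$$\langle\mu,h_{L(x,T_\psi)}\rangle\le\langle\mu,h_{F(\bar x)}\rangle+\varepsilon\le\langle\mu,h_{L(\bar x,T_\psi)}\rangle+\varepsilon\qquad(x\in X).$$
By Lemma 2.1, this proves the minimality of $\bar x$ and the first saddle point condition.

Taking $x=\bar x$ in (3.1) gives $\psi\ge-\varepsilon$ on $G(\bar x)$. This proves the inclusion. It also gives
$$h_{L(\bar x,T_\psi)}\le h_{F(\bar x)}+\varepsilon\le h_{L(\bar x,T)}+\varepsilon\qquad(T\in\mathscr L_+),$$
and hence the second saddle point condition. Finally, $(x_0,0,\mu,\psi)$ is a $(t+\varepsilon)$-certificate, which proves (iii). □

Let $0<\varepsilon\le1$. In Sections 3 and 4 the oracle has tolerance $\eta:=\varepsilon/5$. Choose an $\eta/(2R)$-net $\Gamma\subset\Omega$ with $|\Gamma|\le c\eta^{-k}$. Let $\mathcal P(\Gamma)$ be the simplex of probability measures on $\Gamma$, and put
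$$\Psi:=\{\psi\in C^+:|\psi|\le2R/r\},\qquad\mathcal D:=\mathcal P(\Gamma)\times\Psi.$$
To query $\omega_j=(\mu_j,\psi_j)\in\mathcal D$ means to call the oracle at $(\mu_j,T_{\psi_j})$. Let $x_j$ be the answer, let $z_j$ minimize $\psi_j$ on $G(x_j)$, and set
$$\ell_j(\mu,\psi):=\langle\mu,f_{x_j}\rangle-\psi(z_j).$$
Then $|\ell_j|\le4R/r$ on $\mathcal D$. After each call we apply the stopping test
$$\min_j\ell_j(\omega_j)\le v+3\eta,\qquad\text{where } v:=\min_{\omega\in\mathcal D}\max_j\ell_j(\omega).\tag{3.2}$$
The next lemma adapts the usual recovery of primal solutions from cuts; see [16].

**Lemma 3.3.** *If* (3.2) *holds, an ε-certificate can be formed without further calls.*

*Proof.* By the minimax theorem there are convex weights $\alpha_j$ with $v=\min_{\mathcal D}\sum\alpha_j\ell_j$. Put $\bar f:=\sum\alpha_jf_{x_j}$, $\bar z:=\sum\alpha_jz_j$ and $\delta:=\operatorname{dist}(\bar z,-C)$. Then
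$$v=\min_\Gamma\bar f-2R\delta/r.\tag{3.3}$$
Let $s:=\delta/(\delta+r)$ and $x':=(1-s)\sum\alpha_jx_j+s\hat x$. Since $(1-s)\delta=sr$, (A3) gives $(1-s)\bar z+s\hat z\in-C$. Hence $x'\in M$ by (A2). Concavity and the choice of $\Gamma$ give
$$f_{x'}\ge\bar f-2Rs\ge v-\eta\quad\text{on }\Omega.$$
Take $(\bar x,t)=(x',v-\eta)$ if $v\ge\eta$, and $(\bar x,t)=(x_0,0)$ otherwise. Let $(\mu,\psi)$ be a query $\omega_j$ with least $\ell_j(\omega_j)$. For all $x\in X$ and $z\in G(x)$,
$$\langle\mu,f_x\rangle-\psi(z)\le\ell_j(\omega_j)+\eta\le v+4\eta\le t+\varepsilon.\qquad\square$$

If (3.2) fails, a minimizer $\omega^*$ in the definition of $v$ satisfies $\ell_j(\omega^*)<\ell_j(\omega_j)-3\eta$ for every $j$. With $\theta:=r\eta/(8R)$ it follows that
$$(1-\theta)\omega^*+\theta\mathcal D\subseteq\{\omega\in\mathcal D:\ell_j(\omega)\le\ell_j(\omega_j)-2\eta\text{ for all }j\}.\tag{3.4}$$

We first treat values generated by finitely many points. A strong minimum is the case $q=1$.

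**Theorem 3.4.** *If $F(x_0)+K=\operatorname{conv}\{y_1,\dots,y_q\}+K$ with $y_i\in F(x_0)$, an ε-certificate can be found with at most $c(q+m)\log(2/(r\varepsilon))$ calls.*

*Proof.* Replace $\mathcal P(\Gamma)$ by
$$\Xi:=\Big\{\xi\in(K^+)^q:\sum_i\xi_i(e)=1\Big\}.$$
Write $\xi_i=s_i\varphi_{u_i}$, and query the measure $\mu_\xi:=\sum s_i\delta_{u_i}$. Replace $\ell_j$ by the convex function
$$\ell_j(\xi,\psi):=\sum_i\Big(\xi_i(y_i)-\min_{y\in F(x_j)}\xi_i(y)\Big)-\psi(z_j).$$
It is bounded by $4R/r$ in absolute value and is at least $\langle\mu_\xi,f_{x_j}\rangle-\psi(z_j)$. Since $h_{F(x_0)}(u)=\max_i(-\varphi_u(y_i))$ on $\Omega$, formula (3.3) holds with $\Omega$ in place of $\Gamma$. Hence Lemma 3.3 and (3.4) remain valid for $\mathcal D=\Xi\times\Psi$.

Start from $V=\mathcal D$. Query the centroid $\omega_j$ of $V$, and intersect $V$ with $\{\ell_j\le\ell_j(\omega_j)-2\eta\}$. If the test fails $N$ times, Lemma 2.4(i) and (3.4) give $(2/3)^N\ge\theta^{qd+m}$. □

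**Remark 3.5.** An arbitrary $\operatorname{conv}F(x_0)$ is within $\varepsilon$ of a polytope with $O(\varepsilon^{-k/2})$ vertices [2]. Theorem 3.4 thus estimates $\Delta$ with about $\varepsilon^{-k/2}$ calls. Mirror descent on $\mathcal D$ needs about $\varepsilon^{-2}$ calls [17]. The next section improves on both when $d\ge3$.

## 4. Computation of ε-l-weak saddle points

We now drop all assumptions on the shape of $F(x_0)$.

**Theorem 4.1.** *Assume* (A1)–(A3), *let $0<\varepsilon\le1$, and put $\Lambda:=\log(10m/(r\varepsilon))$. A deterministic method finds an ε-certificate with at most*
$$c\,(\varepsilon^{-p}\Lambda+m)\,\Lambda$$
*calls to a Lagrangian oracle with tolerance $\varepsilon/5$, where $c$ depends only on $K$ and $e$.*

The geometry enters through the following lemma. Its partition is a version of the device of Dudley [7] and Bronshtein and Ivanov [2]. The mean-square estimate is modelled on Matoušek's estimate for segments [15].

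**Lemma 4.2.** *Let $x_1,\dots,x_n\in X$, let $f_i:=f_{x_i}$, and let $\nu$ be a nonnegative measure on $\Gamma$ of mass at most one. Then, in $L^2(\nu)$,*
$$\min_{i\le n}\operatorname{dist}^2\big(f_i,\operatorname{span}\{f_1,\dots,f_{i-1}\}\big)\le c\,n^{-3/k}.$$

*Proof.* Write $h_i:=h_{F(x_i)}$, choose $g_i(u)\in\partial h_i(u)$, and put $g:=\frac1n\sum g_i$. The map $g$ is monotone and bounded by $R$.

For $0<\delta\le1$, partition $\Gamma$ according to the cube of a grid of mesh $\delta$ that contains $u+g(u)$. There are at most $c\delta^{-k}$ cells. If $u,u'$ lie in one cell, then
$$|u-u'|^2+2\langle g(u)-g(u'),u-u'\rangle\le k\delta^2,$$
and both terms are nonnegative. Fix a point $u'$ in each cell, and define on that cell
$$D_i(u):=h_i(u)-h_i(u')-\langle g_i(u'),u-u'\rangle.$$
Convexity gives $0\le D_i(u)\le\langle g_i(u)-g_i(u'),u-u'\rangle$. Hence $D_i\le c\delta$ and $\sum_iD_i\le cn\delta^2$, so that
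$$\sum_i\|D_i\|^2_{L^2(\nu)}\le cn\delta^3.$$
All the functions $f_i-D_i$ lie in the span of $h_{F(x_0)}$ and the cellwise affine functions. This space has dimension at most $c_0\delta^{-k}$, for a constant $c_0$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the Gram matrix of the $f_i$. By their variational characterization,
$$\sum_{j>c_0\delta^{-k}}\lambda_j\le cn\delta^3 .$$
For $i\ge2c_0$, the choice $c_0\delta^{-k}=i/2$ yields $\lambda_i\le cn\,i^{-1-3/k}$. The same bound holds for smaller $i$, because the trace is at most $4R^2n$.

The product of the $n$ squared distances in the statement is the Gram determinant. It is therefore at most $(cn)^n(n!)^{-1-3/k}$, and $n!\ge(n/3)^n$ completes the proof. □

**The method.** The parameters are a number $\beta>0$ and an integer $N$, both fixed below. The method maintains

* a closed convex set $V\subseteq\mathcal D$, initially $\mathcal D$;
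* a function $S\ge0$ on $\Gamma$, initially zero;
* a space $E$ of functions on $\Gamma$ with basis $1,b_1,\dots,b_n$, initially with $n=0$.

Let $\mu^\circ$ be the uniform probability measure on $\Gamma$. Define
$$\Pi(\mu,\psi):=(\langle\mu,b_1\rangle,\dots,\langle\mu,b_n\rangle,\psi),\qquad U(\mu,\psi):=\beta H(\mu|\mu^\circ)+\beta\langle\mu,S\rangle,$$
$$W(y):=\min\{U(\omega):\omega\in V,\ \Pi\omega=y\},$$
with $\min\emptyset=+\infty$. The set $\Pi\mathcal D$ is a convex body in $\mathbb R^{n+m}$. For $y\in\Pi V$, strict convexity of the entropy gives a unique minimizer $\omega(y)=(\mu(y),\psi(y))$, which is a Borel function of $y$. Let $\pi$ be the probability measure with density proportional to $\exp(-W)$.

At step $j$, query
$$\omega_j:=\int\omega(y)\,d\pi(y).$$
Stop if (3.2) holds. Otherwise put $\rho:=\exp(S)\mu^\circ$ and look for a function $g$ on $\Gamma$ with
$$g\in\frac{10}{\beta\eta}f_{x_j}+E,\qquad\max_\Gamma g^2+N\langle\rho,g^2\rangle\le1.\tag{4.1}$$

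* *Cutting step.* If there is such a $g$, replace $S$ by $S+g^2$ and $V$ by $V\cap\{\ell_j\le\ell_j(\omega_j)-2\eta\}$.
* *Enlargement step.* If there is none, then $f_{x_j}\notin E$. Append $f_{x_j}$ to the basis of $E$.

By (3.4), $\Pi V$ has positive volume at every query, so $\pi$ is well defined. We measure progress by
$$\Theta:=\frac1{\operatorname{vol}\Pi\mathcal D}\int\exp(-W(y))\,dy .$$

**Lemma 4.3.** *A cutting step multiplies $\Theta$ by at most $\exp(-1/30)$. An enlargement step multiplies it by at most $n+m+1$, where $n$ is taken before the step.*

*Proof.* Consider a cutting step, and let $U,V,W,\pi$ refer to the state before it. Put
$$\ell:=\ell_j-\ell_j(\omega_j),\qquad s(y):=\ell(\omega(y)),\qquad w(y):=\beta\langle\mu(y),g^2\rangle.$$
Since $\ell$ is affine, $\int s\,d\pi=0$.

Let $\omega=(\mu,\psi)\in V$ satisfy $\Pi\omega=y$. Up to a constant, $U/\beta$ is the entropy relative to the normalization of $\exp(-S)\mu^\circ$. So Lemma 2.4(iii) gives
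$$U(\omega)-W(y)\ge\beta H(\mu|\mu(y)).$$
Since $\Pi\omega=\Pi\omega(y)$, (4.1) gives
$$\beta\langle\mu-\mu(y),g\rangle=\frac{10}\eta\,(\ell(\omega)-s(y)).$$
We apply Lemma 2.4(iv) to $g$, $-g$ and $-g^2$. As $|g|\le1$, we have $\exp(\pm g)\le1\pm g+g^2$ and $\exp(-g^2)\le1-g^2/2$. Therefore
$$U(\omega)-W(y)\ge\frac{10}\eta|\ell(\omega)-s(y)|-w(y),\tag{4.2}$$
$$U(\omega)+\beta\langle\mu,g^2\rangle-W(y)\ge w(y)/2.\tag{4.3}$$

Let $B:=\{y\in\Pi V:w(y)>1\text{ or }s(y)>-\eta\}$. The step never decreases $W$, and it increases $W$ by at least $1/2$ on $B$. Indeed, if $w(y)>1$ this follows from (4.3). Otherwise it follows from (4.2), since surviving points have $\ell\le-2\eta$. It now suffices to prove that $\pi(B)\ge1/10$, because
$$1-\tfrac1{10}\big(1-\exp(-\tfrac12)\big)<\exp(-\tfrac1{30}).$$

Suppose that $\pi(B)<1/10$. For $a\in\mathbb R$ define
$$W_a(y):=\min\{U(\omega):\omega\in V,\ \Pi\omega=y,\ \ell(\omega)\ge a\},\qquad Q(a):=\frac{\int\exp(-W_a)}{\int\exp(-W)}.$$
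The function $(a,y)\mapsto W_a(y)$ is convex, so $Q$ is log-concave by Lemma 2.4(ii). Moreover $Q(a)\ge\pi(s\ge a)$, since $W_a=W$ on $\{s\ge a\}$. Outside $B$, (4.2) gives $W_0\ge W+9$. Thus
$$Q(0)\le\tfrac1{10}+\exp(-9)<\tfrac18.$$
Let $-a_0$ be a median of $s$ under $\pi$. Then $a_0\ge\eta$ and $Q(-a_0)\ge1/2$. Log-concavity implies $Q(a)\le\frac18\,4^{-a/a_0}$ for $a\ge0$. Consequently
$$\int s_+\,d\pi\le\frac{a_0}{8\log4}<\frac{a_0}2\le\int s_-\,d\pi,$$
which contradicts $\int s\,d\pi=0$.

Now consider an enlargement step, and mark the new objects with primes. Let $l$ be the greatest length of a fibre of $\Pi'\mathcal D$ over $\Pi\mathcal D$. Since $W'(y,a)\ge W(y)$, we have $\int\exp(-W')\le l\int\exp(-W)$. The fibre length is a nonnegative concave function on $\Pi\mathcal D$. Comparison with a cone of height $l$ gives
$$\operatorname{vol}\Pi'\mathcal D\ge\frac{l\,\operatorname{vol}\Pi\mathcal D}{n+m+1}.\qquad\square$$

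*Proof of Theorem 4.1.* For a constant $a\ge1$ to be chosen, take
$$\beta:=a\Lambda\eta^{-p}+m,\qquad N:=\lceil a\Lambda\beta\rceil.$$
The constants $c$ below do not depend on $a$. Suppose that the test fails at each of the first $N$ calls, and let $n$ be the number of enlargement steps among them.

By (4.1) and $\exp(g^2)\le1+2g^2$, a cutting step increases the mass of $\rho$ by at most $2/N$. Hence the final measure $\rho^*$ has mass at most $3$. This gives $S\le\log(3|\Gamma|)$, and so $U\le2\beta\log(3|\Gamma|)$. By (3.4), the final value of $\Theta$ is at least
$$\theta^{n+m}\exp\big(-2\beta\log(3|\Gamma|)\big).$$
Initially $\Theta=1$. Lemma 4.3 therefore yields
$$\frac{N-n}{30}\le2\beta\log(3|\Gamma|)+(n+m)\log\frac1\theta+n\log(n+m).\tag{4.4}$$

We next bound $n$. At an enlargement step $j$, (4.1) has no solution. By the minimax theorem there is $\nu_j\in\mathcal P(\Gamma)$ such that, with the current $\rho$ and $E$,
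$$\langle\nu_j+N\rho,g^2\rangle\ge1\quad\text{for all }g\in\frac{10}{\beta\eta}f_{x_j}+E.$$
Put $\nu:=\frac14\big(\rho^*+\frac1N\sum_j\nu_j\big)$, where the sum is over the enlargement steps. This measure has mass at most one. Since $\rho$ only increases, $4N\nu\ge\nu_j+N\rho$ at each such step. So each appended function has squared distance at least $\beta^2\eta^2/(400N)$ in $L^2(\nu)$ from the span of those appended earlier.

We have $N/\beta^2\le2\eta^p$ and $(2-p)k/3=p$. Lemma 4.2 now gives
$$n\le c\Big(\frac N{\beta^2\eta^2}\Big)^{k/3}\le c\,\eta^{-p}.$$
Thus $n+m\le c\beta$, and each logarithm in (4.4) is at most $c\Lambda$. It follows that $N\le c\beta\Lambda$, which is false when $a>c$. For such $a$ the method stops within $N$ calls, and Lemma 3.3 supplies the certificate. □

**Remark 4.4.** The penalty $S$ follows the second-order corrections used in prediction with expert advice [4]. Here it allows all enlargement steps to be compared in a single space $L^2(\nu)$, although the queried measures keep changing.

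**Remark 4.5.** If $x_0$ is $\varepsilon_0$-l-weak minimal, Theorems 3.2 and 4.1 produce a linear multiplier satisfying the conclusions of [14, Thm. 3.2] with tolerance $\varepsilon_0+\varepsilon$. No strong minimum is needed. However, (A2) is stronger than the near convexlikeness assumed in [14], and under (A2) mere existence follows from a standard separation argument. The new content is the number of subproblems.

## 5. Optimality of the exponent

In this section constants may also depend on the set $A_0$ below.

**Theorem 5.1.** *Let $A_0$ be a nonempty compact convex subset of the open unit ball such that $h_{A_0}$ is strongly convex on some nonempty open convex set $O\subseteq\Omega$. Let $\varepsilon>0$ be sufficiently small. Suppose that a randomized method makes at most $N$ calls to an exact Lagrangian oracle, and accomplishes* (T1) *with probability at least $2/3$ on every problem satisfying* (A1)–(A3) *with $F(x_0)=A_0$. Then*
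$$N\ge c\,\varepsilon^{-p}.$$
*The same holds for* (T2). *In both cases it suffices to consider problems in which $G$ is constant.*

After an affine change of the parameter $u=(u',u_k)$, we may assume that $O$ contains $D:=[0,2]^{k-1}\times[0,1]$. We first construct many perturbations of $h_{A_0}$ whose signs can be detected independently. The use of hidden signs for oracle lower bounds goes back to [17]; see also [24].

**Lemma 5.2.** *For every even $n\ge2$ there are index sets $I\subseteq\mathcal I$ with $|\mathcal I|=n^k$ and $|I|\ge n^k/10$, and smooth functions $P_i,Q_i$ $(i\in\mathcal I)$ with compact support in $O$, having the following properties. Here $\tau:=c_1n^{-(k+3)/2}\le1$, and $c,c_1$ do not depend on $n$.*

(i) *$\sum_{i\in\mathcal I}P_i=0$ and $|P_i|,|Q_i|\le2$. The gradients of $P_i,Q_i$ are bounded by $c$, and the Hessians of $P_i\pm Q_i$ are bounded below by $-c\,\mathrm{Id}$.*

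(ii) *For every $\sigma\in\{\pm1\}^I$ there is a probability measure $\mu_\sigma$ on $D$ with*
$$\langle\mu_\sigma,P_i\rangle=0\quad(i\in\mathcal I),\qquad\sigma_i\langle\mu_\sigma,Q_i\rangle\le-2\tau\quad(i\in I).$$

*Proof.* Let $\mathsf K(t):=\sum_{|j|<n}(1-|j|/n)\cos(2\pi jt)\ge0$ be the Fejér kernel. Let $P,Q$ be the 1-periodic functions of mean zero with
$$P''=\mathsf K-1,\qquad Q''(t)=\mathsf K(t)\cos(4\pi nt).$$
Then $(P\pm Q)''\ge-1$. The second derivatives have $L^1$ norm at most $2$ on a period, so $P,Q,P',Q'$ are bounded by $2$. The function $P$ contains only frequencies $0<|j|<n$, while
$$Q(t)=-\sum_{n<j<3n}\gamma_j\cos(2\pi jt),\qquad\gamma_j:=\frac{1-|j-2n|/n}{(2\pi j)^2}.$$
On the set $J:=\{3n/2,\dots,5n/2-1\}$ of $n$ consecutive integers we have $\gamma_j\ge cn^{-2}$.

Let $\mathcal I:=\{0,1/n,\dots,(n-1)/n\}^k$. For $i=(w,b)\in\mathcal I$, with $b$ the last coordinate, put $t_i(u):=u_k-\langle w,u'\rangle-b$. Fix a smooth function $0\le\zeta\le1$ with compact support in $O$ and equal to one on $D$. Define
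$$P_i:=\zeta\cdot(P\circ t_i),\qquad Q_i:=\zeta\cdot(Q\circ t_i).$$
Summation over $b$ annihilates all frequencies of $P$, so $\sum P_i=0$. The rest of (i) follows from the product rule.

We next construct a biorthogonal system. Let $\chi$ be the convolution of the indicator of $[0,1]^{k-1}$ with a smooth probability density supported in that cube. Its Fourier transform equals one at the origin and vanishes at all other integer points. Put $\chi_j(u'):=(j/n)^{k-1}\chi(ju'/n)$. (For $k=1$, omit $u'$ and $w$ and take $\chi_j=1$.) Define
$$\Phi_i(u):=-\frac2n\sum_{j\in J}\gamma_j^{-1}\chi_j(u')\cos(2\pi jt_i(u)).$$
Let $\tilde\imath=(\tilde w,\tilde b)\in\mathcal I$. Integrating first in $u_k$ and then in $u'$, we find
$$\int_D\Phi_i=\int_D\Phi_iP_{\tilde\imath}=0,\qquad\int_D\Phi_iQ_{\tilde\imath}=\frac{\delta_{w\tilde w}}n\sum_{j\in J}\cos(2\pi j(b-\tilde b))=\delta_{i\tilde\imath}.\tag{5.1}$$
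For fixed $w$, the function $\Phi_{(w,b)}$ is the real part of a sum $\sum_{j\in J}a_j(u)\exp(-2\pi\mathrm ijb)$ with $|\partial^\alpha a_j|\le cn^{1+|\alpha|}$ for $|\alpha|\le k$. Parseval's identity in $b$ and summation over $w$ give
$$\sum_i|\partial^\alpha\Phi_i(u)|^2\le c\,n^{k+3+2|\alpha|}\qquad(|\alpha|\le k).\tag{5.2}$$

For $\xi\in\mathbb R^{\mathcal I}$ put $\Phi_\xi:=\sum\xi_i\Phi_i$. Divide $D$ into $2^{k-1}n^k$ cubes $D'$ of side $1/n$. The rescaled Sobolev inequality reads
$$\max_{D'}\Phi_\xi^2\le c\sum_{|\alpha|\le k}n^{k-2|\alpha|}\int_{D'}|\partial^\alpha\Phi_\xi|^2.$$
If $\xi$ is standard Gaussian, (5.2) bounds the expectation of the right side by $cn^{k+3}$. Let
$$\mathcal B:=\{\xi:\max_D|\Phi_\xi|\le an^{(k+3)/2}\}.$$
For a sufficiently large constant $a\ge1$, Markov's inequality and Lemma 2.4(v) show that $\mathcal B$ has Gaussian measure at least
$$(1-c/a^2)^{2^{k-1}n^k}\ge0.9^{\,n^k}.$$

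We claim that there is $I$ with $|I|\ge n^k/10$ such that, for every $\sigma\in\{\pm1\}^I$, some $\xi\in\mathcal B$ satisfies $\sigma_i\xi_i\ge1/10$ for all $i\in I$. Suppose not. Classify $\xi\in\mathcal B$ by the set $A:=\{i:|\xi_i|\ge1/10\}$ and by its signs on $A$. By Lemma 2.4(vi), each $A$ carries at most
$$\sum_{j\le n^k/10}\binom{n^k}j\le2^{n^k/2}$$
sign patterns. Each class has Gaussian measure at most $2^{-|A|}\,0.08^{\,n^k-|A|}$. Summing over $A$, the measure of $\mathcal B$ is at most $(0.58\sqrt2)^{n^k}<0.9^{\,n^k}$, a contradiction.

Given $\sigma$, take $\xi$ as in the claim, and let $\mu_\sigma$ have density
$$2^{1-k}\big(1-a^{-1}n^{-(k+3)/2}\Phi_\xi\big)$$
on $D$. Since $P_i$ and $Q_i$ have integral zero over $D$, (5.1) gives (ii) with $c_1=2^{1-k}/(20a)$. □

*Proof of Theorem 5.1.* Put $\tau':=\tau/40$, and let $\phi$ be one of the functions
$$\tau',\qquad P_i-\tau',\qquad P_i\pm Q_i+2\tau-\tau'.$$
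For a small $\kappa>0$ independent of $n$, the function $h:=h_{A_0}+\kappa\phi$ is convex. Indeed, it is convex on $O$ by Lemma 5.2(i), and $\phi$ is constant outside a compact subset of $O$.

For each $u\in\Omega$ choose $y_u\in A_0$ attaining $h_{A_0}(u)$. Adding the tangent of $\kappa\phi$ at $u$ to $h_{\{y_u\}}$ gives an affine function supporting $h$ at $u$. This function equals $h_{\{y'_u\}}$ for a unique $y'_u$, and $|y'_u-y_u|\le c\kappa$. After decreasing $\kappa$, the closed convex hull $A(\phi)$ of the points $y'_u$ lies in $\mathbb B$. It satisfies $h_{A(\phi)}=h$ on $\Omega$.

Let $n$ be the largest even integer with $\kappa\tau'\ge2\varepsilon$. Then $n^k\ge c\varepsilon^{-p}$.

*The problems.* Put $s:=\lceil42/\tau'\rceil$. Let $X$ be a simplex with vertices $x_0$, $v_1,\dots,v_s$, $a_i$ $(i\in\mathcal I)$ and $b_i$ $(i\in I)$. For $\sigma\in\{\pm1\}^I$ and $\iota\in\{0,\dots,s\}$ set
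$$F(a_i):=A(P_i-\tau'),\qquad F(b_i):=A(P_i+\sigma_iQ_i+2\tau-\tau').$$
If $\iota\ge1$, set $F(v_\iota):=A(\tau')$. Give all other vertices the value $A_0$, and extend $F$ to $X$ by Minkowski convex combinations. Let $G\equiv\{\hat z\}$, where $\hat z\in\mathbb B$ and $\hat z+r\mathbb B\subseteq-C$, and take $\hat x=x_0$.

Assumptions (A1)–(A3) hold, $M=X$, and $f_x$ is affine in $x$. If $\iota=0$, Lemma 5.2(ii) gives $\langle\mu_\sigma,f_x\rangle\le0$ for all $x$, so $\Delta=0$. If $\iota\ge1$, then $\Delta\ge\kappa\tau'>\varepsilon$.

*The oracle.* As $G$ is constant, the subproblem at $(\mu,T)$ is to maximize $\langle\mu,f_x\rangle$. Consider the following candidates.

| candidate | score | available |
|---|---|---|
| $x_0$ | $0$ | always |
| $a_i$ | $\langle\mu,P_i\rangle-\tau'$ | always |
| $(b_i,\pm)$ | $\langle\mu,P_i\pm Q_i\rangle+2\tau-\tau'$ | if $\sigma_i=\pm1$ |
| $*$, standing for $v_\iota$ | $\tau'$ | if $\iota\ge1$ |

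The oracle scans the candidates by decreasing score, with a fixed rule for ties, and returns the vertex of the first available one. This is an exact answer, and the order of the scan depends only on the query. We say that $\sigma_i$ is *inspected* when the scan reaches $(b_i,+)$ or $(b_i,-)$.

Let $\sigma$ be uniformly random, and run the method with $\iota=0$. The answers depend only on inspected signs. Each new inspection therefore ends the scan with conditional probability $1/2$. Hence the expected number of signs inspected in the whole run is at most $2N$.

Suppose that some scan reaches $*$. No $a_i$ precedes $*$, so $\langle\mu,P_i\rangle\le2\tau'=\tau/20$ for all $i\in\mathcal I$. These numbers sum to zero, so at most $n^k/20$ of them are below $-\tau$. Thus at least $n^k/20$ indices $i\in I$ have $\langle\mu,P_i\rangle\ge-\tau$. For each of them, one of $(b_i,\pm)$ has score at least $\tau-\tau'>\tau'$, so $\sigma_i$ has been inspected. By Markov's inequality, the probability that some scan reaches $*$ is at most $40N/n^k$.

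Unless this happens, the runs for all values of $\iota$, with the same $\sigma$ and the same random seed, coincide.

*Task* (T1). The correct answers for $\iota=0$ and $\iota=1$ differ, and each is given with probability at least $2/3$. Hence $40N/n^k\ge1/3$.

*Task* (T2). Let $\iota\ge1$, and let $\bar x$ be a correct output. Let $\alpha$ be its barycentric weight at $v_\iota$, and let $\alpha'$ be its total weight at the vertices $a_i,b_i$. Since $F(\bar x)\le^lF(x_0)$,
$$0\le\langle\mu_\sigma,f_{\bar x}\rangle\le\kappa\tau'(\alpha-\alpha').$$
So $\alpha'\le\alpha$, and $f_{\bar x}\le7\kappa\alpha$ on $\Omega$. As $\bar x$ is ε-l-weak minimal, comparison with $v_\iota$ gives
$$\kappa\tau'-7\kappa\alpha\le\varepsilon\le\kappa\tau'/2.$$
Thus $\alpha\ge\tau'/14$.

The output of the run with $\iota=0$ has at most $14/\tau'\le s/3$ weights this large. For $\iota$ uniform in $\{1,\dots,s\}$, the success probability is therefore at most $1/3+40N/n^k$. Again $40N/n^k\ge1/3$.

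In both cases $N\ge n^k/120\ge c\varepsilon^{-p}$. □

**Example 5.3.** Let $K=\mathbb R^d_+$ and $e=(1,\dots,1)$, and fix $C$ and $r$. If $F(x_0)$ is a box with sides parallel to the axes, it has a strong minimum, and $O(\log(1/\varepsilon))$ calls suffice.

If instead $F(x_0)=\frac12\mathbb B$, then $h_{F(x_0)}(u)=\frac12|\varphi_u|$. This function has positive definite Hessian, because the hyperplane $\{\varphi:\varphi(e)=1\}$ misses the origin. By Theorems 4.1 and 5.1, the optimal worst-case number of calls for either task lies between constant multiples of $\varepsilon^{-p}$ and $\varepsilon^{-p}\log^2(1/\varepsilon)$. For $d=2,3,4,5$ the exponents are $1/2$, $4/5$, $1$ and $8/7$.

## 6. Conclusions

For bounded convex set optimization problems with a Slater point, approximate Lagrangian duality with linear multipliers can be carried out without a strong minimum. The worst-case number of subproblems then rises from logarithmic to $\varepsilon^{-2(d-1)/(d+2)}$, up to a squared logarithm. One curved piece of the given value is enough to force this growth.

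We have not closed the logarithmic gap between Theorems 4.1 and 5.1. Our bounds count oracle calls only, and the arithmetic cost of forming the queries remains to be studied.
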